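# Tensor powers remove the factor two between commutative and non-commutative rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The commutative rank $\operatorname{CR}$ of a tensor is at least half of its non-commutative rank $\operatorname{NCR}$, and this factor is optimal. Known formulas for the commutative rank of tensor powers, including the recent one of Alman, Li and Pratt, dispose of the factor by taking $N$-th roots. We ask whether it is present in large powers at all.

We prove that for every fixed nonzero tensor $T$, over any field, the ratio $\operatorname{CR}(T^{\otimes N})/\operatorname{NCR}(T^{\otimes N})$ tends to $1$ exponentially fast. The edge of the asymptotic spectrum therefore determines $\operatorname{CR}(T^{\otimes N})$ up to an exponentially small relative error.

We also determine which concise tensors $T$ can replace the full matrix algebra in a blow-up, meaning that the same ratio for $S\otimes T^{\otimes N}$ tends to $1$ for every fixed $S$. Over the algebraic closure, the only exceptions are those equivalent to a space of commuting matrices containing the identity. The convergence is exponential unless $T$ is triangular. For the remaining triangular tensors, the worst rate in characteristic zero is $\Theta(N^{-1/2})$. The main tool is an isoperimetric inequality for subspaces of a tensor product, which implies that Galois twists of stable tensor powers expand subspaces.

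## 1 Introduction

Let $\mathbb F$ be a field. We identify a $3$-mode tensor with the span of its slices along the third mode, so that a tensor is a space of linear maps $T\subseteq\operatorname{Hom}(U,V)$. It has *dimensions* $(n,m)=(\dim U,\dim V)$. For $X\subseteq U$, we write $TX$ for the span of all images of $X$. A *subrepresentation* is a pair of subspaces $(X,Y)$ with $TX\subseteq Y$.

We call $T\ne0$ *concise* if $TU=V$ and its maps have no common kernel. Every nonzero tensor is a concise one padded with zeros, and padding affects none of the ranks below.

**Two notions of rank.** The *commutative rank* $\operatorname{CR}(T)$ is the rank of a generic element of $T$. Computing it is a central case of polynomial identity testing. Over $\mathbb C$ it is also the largest Schmidt rank that two parties can obtain, with positive probability, from the state $T$ with the help of the third [CDS10]. The *non-commutative rank* is
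$$\operatorname{NCR}(T)=\min\{\operatorname{codim}X+\dim Y: TX\subseteq Y\},$$
and it can be computed in deterministic polynomial time [IQS18]. We study the relative gap
$$\operatorname{gap}(T)=1-\frac{\operatorname{CR}(T)}{\operatorname{NCR}(T)}.$$
Fortin and Reutenauer [FR04] proved that $0\le\operatorname{gap}(T)\le1/2$. Derksen and Makam [DM18] showed that $1/2$ cannot be lowered. The standard way to remove the gap is to pass to a *blow-up* $T\otimes\operatorname{Mat}_d$.

**Tensor powers.** Li, Qiao, Wang and Duan [LQWD18] studied $\operatorname{CR}(T^{\otimes N})$ over $\mathbb C$. They characterized strict supermultiplicativity, as well as the square tensors whose *asymptotic commutative rank* $\operatorname{ACR}(T)=\lim\operatorname{CR}(T^{\otimes N})^{1/N}$ is full. General formulas over $\mathbb C$ followed in [CLZ23, SDW26]. Alman, Li and Pratt [ALP26] proved, over every field, that
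$$\operatorname{ACR}(T)=\min_{\rho\in[0,1]}\zeta^{(\rho,1-\rho,0)}(T),\qquad \zeta^{(\rho,1-\rho,0)}(T)=\sum_{u=1}^r n_u^\rho m_u^{1-\rho}. \tag{1}$$
Here $T$ is concise, $(n_u,m_u)$ are the dimensions of its Harder–Narasimhan (HN) factors, and the $\zeta^\theta$ are Strassen's support functionals on one edge of their parameter triangle.

**Limitations of previous work.** Formula (1) is insensitive to constant factors. Its proof in [ALP26] extracts a matrix multiplication tensor from each semistable factor of $T^{\otimes N}$, losing a constant fraction of the dimensions, and then takes $N$-th roots. This leads to a question that we have not found in the literature.

> *Is the constant-factor loss really present in large tensor powers?*

Supermultiplicativity does not answer it: for a square tensor of full non-commutative rank it only gives $1-\operatorname{gap}(T^{\otimes N})\ge(1-\operatorname{gap}(T))^N$. Blow-ups do not answer it either, since a power of $T$ need not have a matrix algebra as a tensor factor. The gap is known to vanish in special cases, such as the square of the space of complex skew-symmetric matrices [LQWD18]. To our knowledge, the best general bound on $\operatorname{gap}(T^{\otimes N})$ has remained $1/2$.

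### 1.1 Our results

In the following statements the tensors are fixed and $N\to\infty$. The exponents $c>0$ and the implied constants may depend on the tensors.

**The gap in tensor powers.** Our first result answers the question.

**Theorem 1.1.** *For every nonzero tensor $T$ over any field, $\operatorname{gap}(T^{\otimes N})=O(e^{-cN})$.*

This form of the error is best possible. The gap can be positive for all $N$, and no single $c$ works for all $T$ (Remark 6.2).

For a word $\bar u\in[r]^N$, put $n_{\bar u}=\prod_i n_{u_i}$ and $m_{\bar u}=\prod_i m_{u_i}$. Theorem 1.1 sharpens (1) as follows.

**Corollary 1.2.** *For concise $T$ with HN dimensions $(n_u,m_u)$,*
$$\operatorname{CR}(T^{\otimes N})=(1-O(e^{-cN}))\sum_{\bar u\in[r]^N}\min(n_{\bar u},m_{\bar u}).$$
*Suppose also that the minimum in (1) is attained at some $\rho\in(0,1)$, and that the numbers $\ln(n_u/m_u)$ lie in no arithmetic progression. Let $\sigma^2$ be their variance under the distribution proportional to $n_u^\rho m_u^{1-\rho}$. Then*
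$$\operatorname{CR}(T^{\otimes N})\sim\frac{\operatorname{ACR}(T)^N}{\rho(1-\rho)\,\sigma\sqrt{2\pi N}}.$$

The function $\rho\mapsto\zeta^{(\rho,1-\rho,0)}(T)$ determines the HN dimensions. Thus the edge of the spectrum determines $\operatorname{CR}(T^{\otimes N})$ up to an exponentially small relative error.

**Which tensors can serve as blow-ups?** Powers of $T$ usually remove the gap of every other tensor as well. We need two definitions, both read over $\overline{\mathbb F}$.

- $T$ is *triangular* if it contains an invertible map and consists of upper triangular matrices in suitable bases.
- $T$ is *commutative* if it contains an invertible $A$ such that the matrices in $A^{-1}T$ commute.

Commutative tensors are triangular.

**Theorem 1.3.** *Let $T$ be concise and $S$ nonzero, over any field.*

1. *If $T$ is commutative, then $\operatorname{gap}(S\otimes T^{\otimes N})=\operatorname{gap}(S)$ for all $N$.*
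2. *If $T$ is triangular but not commutative, then $\operatorname{gap}(S\otimes T^{\otimes N})\to0$. In characteristic zero it is $O(N^{-1/2})$. In every characteristic it is $\Omega(N^{-1/2})$ if $S$ has dimensions $(z,z)$ and $\operatorname{CR}(S)<\operatorname{NCR}(S)=z$.*
3. *If $T$ is not triangular, then $\operatorname{gap}(S\otimes T^{\otimes N})=O(e^{-cN})$.*

We do not determine the rate in case 2 in positive characteristic.

**Applications.** The constant loss in the compression theorem [ALP26, Theorem 6.2] also disappears in powers. Recall that $\langle1,a,b\rangle=\sum_{i\le a,\,j\le b}x_iy_{ij}z_j$ has dimensions $(a,ab)$. Semistability is recalled in Section 2.

**Theorem 1.4.** *Let $T$ be semistable of dimensions $(n,m)$, with $n\le m$, over an infinite field. Then $T^{\otimes N}$ restricts to some $\langle1,a,b\rangle$ with*
$$a\ge(1-O(e^{-cN}))\,n^N,\qquad ab\ge(1-O(e^{-cN}))\,m^N.$$

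So a single matrix multiplication tensor retains all but an exponentially small fraction of every functional in (1).

Finally, Theorem 1.3 applies to Koszul flattenings [LO15].

**Corollary 1.5.** *If $T$ has dimensions $(n,n)$, satisfies $\operatorname{NCR}(T)=n$, and is not commutative, then $T^{\otimes N}$ has border rank at least $(2-o(1))n^N$.*

Larger bounds are known for specially constructed tensors [Lov26]. The corollary instead covers a whole class. Koszul bounds were known to persist under products with a tensor that has an invertible slice [CGLV22, Proposition 4.1], and here they improve to the factor $2$.

### 1.2 Technical overview

**Symmetry forces expansion.** The factor two comes from the inclusion $T(\ker A)\subseteq\operatorname{im}A$ for generic $A$. To improve it, we would like $T^{\otimes N}$ to map every subspace that is not exponentially small onto almost everything. This fails even for stable $T$, as the subspaces $X\otimes U^{\otimes(N-1)}$ show.

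The generic kernel, however, cannot prefer one tensor factor: permuting the factors has the same effect as permuting the indeterminates. We prove that subspaces with this Galois symmetry satisfy a Gaussian-type isoperimetric inequality (Section 3). It is a linear-algebraic relative of the influence bounds for Boolean functions with symmetries [KKL88, BK97]. The proof takes a random leading monomial of the subspace and shows that its conditional distribution functions form submartingales.

We then apply the factors of $T^{\otimes N}$ one at a time. Stability converts influence into growth of dimension, which yields the required expansion for a Galois twist of $T^{\otimes N}$ (Section 4). Twisted forms of $\operatorname{Mat}_d$, namely division algebras, play a similar part in the regularity lemma of [IQS17]. Expansion of subspaces has also been used to bound tensor rank [Dvi25].

**From expansion to rank.** For generic $A\in S\otimes T^{\otimes N}$, we choose a largest subspace $Y$ of the target of $S$ such that $\operatorname{im}A$ almost contains $Y\otimes V^{\otimes N}$. This is an approximate form of the Wong sequence [IKQS15, BJP18]. The subspace $Y$ depends on $A$, but only through a bounded number of parameters. Differentiating in the directions that fix $Y$ produces a subrepresentation whose cost almost equals $\operatorname{rank}A$ (Section 6).

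Triangular tensors have no stable factor that expands. We treat them by degeneration in Section 5.

## 2 Preliminaries

### 2.1 Ranks and blow-ups

**Fact 2.1** ([IQS17, IQS18, DM17]). *Both ranks are invariant under field extension. Over an infinite field, every $S$ satisfies $\operatorname{CR}(S\otimes\operatorname{Mat}_d)=d\operatorname{NCR}(S)$ for some $d\ge1$.*

The HN filtration also commutes with field extension [ALP26, Proposition 5.4]. We may therefore assume that **$\mathbb F$ is algebraically closed**, except in one step of Section 6.3. We also take $S$ and $T$ to be concise.

A *filtration* of $T$ is a chain of subrepresentations from $(0,0)$ to $(U,V)$. Its *factors* $T_1,\dots,T_r$ are the tensors induced on the successive quotients. We write $T_{\bar u}=T_{u_1}\otimes\cdots\otimes T_{u_N}$.

**Lemma 2.2.** *For any filtration, $\operatorname{CR}(S\otimes T^{\otimes N})\ge\sum_{\bar u}\operatorname{CR}(S\otimes T_{\bar u})$.*

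*Proof.* In the lexicographic order of the words, the matrices are block triangular, and the diagonal blocks range over the spaces $S\otimes T_{\bar u}$. A generic element maximizes the ranks of all these blocks at once. ∎

### 2.2 Stable factors

The *density* of a subspace $K$ of a nonzero space $H$ is $\delta(K)=\dim K/\dim H$. A tensor is *semistable* if $\delta(Y)\ge\delta(X)$ for all subrepresentations $(X,Y)$. It is *stable* if moreover equality holds only for $(0,0)$ and $(U,V)$. Both notions are preserved by transposition.

We use the following facts from [ALP26, §5].

- A concise tensor has a unique filtration whose factors are semistable with strictly decreasing slopes $n_u/m_u$. This is the HN filtration.
- Products of semistable tensors are semistable.
- The HN dimensions of a product of concise tensors are obtained by multiplying the HN dimensions pairwise and adding the pairs of equal slope.

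A semistable tensor that is not stable has a filtration with two semistable factors of the same slope. Hence the HN filtration can be refined until all factors are stable. We call these the *stable factors* of $T$.

**Lemma 2.3.** *Let $T_u$ be the HN factors or the stable factors of $T$, with dimensions $(n_u,m_u)$. Let $(n'_v,m'_v)$ be the HN dimensions of $S$. Then*
$$\operatorname{NCR}(S\otimes T^{\otimes N})=\sum_{\bar u}\operatorname{NCR}(S\otimes T_{\bar u}),\qquad \operatorname{NCR}(S\otimes T_{\bar u})=\sum_v\min(n'_vn_{\bar u},m'_vm_{\bar u}).$$

*Proof.* We first show that $\operatorname{NCR}(T)=\sum_u\min(n_u,m_u)$. The step of the filtration that collects the factors of slope at least $1$ has this cost. Conversely, a subrepresentation induces subrepresentations of the factors, with densities $x_u\le y_u$. Its cost is
$$\sum_u\big((1-x_u)n_u+y_um_u\big)\ge\sum_u\min(n_u,m_u).$$
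Now apply this formula to the products in the statement, noting that $\min$ is additive on pairs of equal slope. ∎

**Lemma 2.4.** *Give the words in $[r]^N$ positive weights that change by a factor of at most $w$ when one letter is changed. Put $\alpha=1/(2rw)$. The words in which some letter occurs fewer than $\alpha N$ times carry at most a fraction $re^{-\alpha N/4}$ of the weight.*

*Proof.* Sample a word in proportion to its weight. Given all the other positions, a position holds any prescribed letter with probability at least $2\alpha$. So the number of occurrences of that letter stochastically dominates $\operatorname{Bin}(N,2\alpha)$. Apply the Chernoff bound. ∎

## 3 Influences of subspaces

In this section $\mathbb K$ is any field, and $H=H_1\otimes\cdots\otimes H_N$ with $H_i=\mathbb K^{h_i}$ and $1\le h_i\le w$. We consider subspaces of $Z\otimes H$, where $Z$ is an auxiliary space, under the metric
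$$\operatorname{dist}(K,K')=\delta(K)+\delta(K')-2\delta(K\cap K').$$
An *$i$-cylinder* is the tensor product of $H_i$ with a subspace of the product of all the other factors, including $Z$. The *influence* $\operatorname{Inf}_i(K)$ is the distance from $K$ to the nearest $i$-cylinder.

### 3.1 Initial subspaces

Let $F_a=\operatorname{span}(e_1,\dots,e_a)$. The *layers* of a subspace $K\subseteq\mathbb K^h\otimes H'$ are
$$K_a=\{v\in H':e_a\otimes v\in K+F_{a-1}\otimes H'\}.$$
They satisfy
$$\dim K_1+\dots+\dim K_a=\dim(K\cap(F_a\otimes H')). \tag{2}$$

Taking layers in the $i$-th factor defines $\operatorname{in}_i(K)=\bigoplus_a e_a\otimes K_a$. This operation preserves dimensions and inclusions, so it does not increase distances. It fixes every $i$-cylinder, and it maps $i'$-cylinders to $i'$-cylinders.

Put $\operatorname{in}=\operatorname{in}_N\circ\cdots\circ\operatorname{in}_1$ and $\Omega=\prod_i[h_i]$. Then
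$$\operatorname{in}(K)=\bigoplus_{x\in\Omega}K_x\otimes e_x,$$
where $K_x\subseteq Z$ is the iterated layer. If $K$ is an $i$-cylinder, then $K_x$ does not depend on $x_i$.

**Lemma 3.1.** *For every $K\subseteq Z\otimes H$ there is a subspace $Z^*\subseteq Z$ with $\operatorname{dist}(K,Z^*\otimes H)\le4\sum_i\operatorname{Inf}_i(K)$.*

*Proof.* Comparing with a nearest $i$-cylinder gives $\operatorname{dist}(K,\operatorname{in}_iK)\le2\operatorname{Inf}_i(K)$. Hence
$$\operatorname{dist}(K,\operatorname{in}_iK')\le2\operatorname{Inf}_i(K)+\operatorname{dist}(K,K')$$
for every $K'$. By induction, $\operatorname{dist}(K,\operatorname{in}K)\le2\sum_i\operatorname{Inf}_i(K)$.

Now let $K'$ be a nearest $i$-cylinder and let $x$ be uniform in $\Omega$. Then
$$\mathbb E\operatorname{dist}(K_x,K'_x)=\operatorname{dist}(\operatorname{in}K,\operatorname{in}K')\le\operatorname{Inf}_i(K).$$
So resampling $x_i$ moves $K_x$ by at most $2\operatorname{Inf}_i(K)$ on average. Resampling all coordinates in turn gives $\mathbb E_{x,y}\operatorname{dist}(K_x,K_y)\le2\sum_i\operatorname{Inf}_i(K)$ for independent $x,y$. Take $Z^*=K_y$ for the best $y$. ∎

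### 3.2 An isoperimetric inequality

Now take $Z=\mathbb K$, and partition $[N]$ into at most $b$ blocks, with $h_i$ constant on each block. Call $K\subseteq H$ *symmetric* if the following holds for any $i,i'$ in a common block: for some automorphism $\tau$ of $\mathbb K$, the map that swaps the factors $i,i'$ and applies $\tau$ to all coordinates preserves $K$.

**Theorem 3.2.** *If $K$ is symmetric and $f=\min(\delta(K),1-\delta(K))>0$, then*
$$\max_i\operatorname{Inf}_i(K)\ge\frac{f}{48bw^2}\sqrt{\frac{\ln(1/f)}{2N}}.$$

*Proof.* Taking annihilators under the standard bilinear form preserves distances, cylinders and symmetry. So we may assume $\delta(K)=f\le1/2$. Order the factors so that the blocks are intervals. Let $\iota>0$ be any upper bound on the influences.

Let $\Delta=\{x:K_x\ne0\}$, so that $|\Delta|=f|\Omega|$. Let $X$ be uniform in $\Delta$, and put
$$Y_{j,a}=\Pr[X_j\le a\mid X_1,\dots,X_{j-1}]-a/h_j.$$

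*Step 1: for fixed $a$, the sequence $Y_{j,a}$ is a submartingale on each block.* Let $j,j+1$ lie in one block, and condition on a prefix $y$ of length $j-1$. The iterated layer $K_y\subseteq H_j\otimes\cdots\otimes H_N$ has dimension equal to the number of extensions of $y$ in $\Delta$.

Write $F_a^{(j)}$ for the product space with $H_j$ replaced by $F_a$. The symmetry for $j,j+1$ preserves $K_y$ and exchanges $F_a^{(j)}$ with $F_a^{(j+1)}$. Also, the $t$-th layer of $K_y\cap F_a^{(j+1)}$ in factor $j$ lies in $K_{yt}\cap F_a^{(j+1)}$. Therefore
$$\dim(K_y\cap F_a^{(j)})=\dim(K_y\cap F_a^{(j+1)})\le\sum_t\dim(K_{yt}\cap F_a^{(j+1)}).$$
Dividing by $\dim K_y$ and using (2) gives $Y_{j,a}\le\mathbb E[Y_{j+1,a}\mid y]$.

*Step 2: $\mathbb E|Y_{j,a}|\le\iota/f$.* Summing over prefixes $y$ of length $j-1$, we have
$$\mathbb E|Y_{j,a}|=\frac1{|\Delta|}\sum_y\Big|\sum_{x\in\Delta\text{ extending }y}\big(\mathbf 1[x_j\le a]-a/h_j\big)\Big|.$$
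Let $\Delta'$ be the corresponding set for a nearest $j$-cylinder. The inner sums vanish when taken over $\Delta'$. Since $\operatorname{in}$ does not increase distances, $|\Delta\triangle\Delta'|\le\iota|\Omega|$, and the claim follows.

*Step 3: a nearly uniform process cannot stay in a small set.* A submartingale satisfies Doob's inequality $\lambda\Pr[\max_j|Y_j|\ge\lambda]\le3\max_j\mathbb E|Y_j|$. Take $\lambda=24bw\iota/f$ and a union bound over the blocks and the values of $a$. With probability at least $7/8$, all $|Y_{j,a}|$ are at most $\lambda$. On this event,
$$\big|h_j\Pr[X_j=a\mid X_1,\dots,X_{j-1}]-1\big|\le\beta:=2w\lambda\quad\text{for all }j,a. \tag{3}$$

Define a distribution $Q$ on $\Omega$ one letter at a time. After a prefix that occurs in $\Delta$ and whose next-letter law obeys the bound in (3), use that law. After any other prefix, use the uniform law. Then $Q(\Delta)\ge7/8$.

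Every next-letter law $q$ of $Q$ satisfies $h_j\sum_aq(a)^2\le1+\beta^2$. Hence $|\Omega|\sum_xQ(x)^2\le e^{N\beta^2}$. By Cauchy–Schwarz,
$$(7/8)^2\le|\Delta|\sum_xQ(x)^2\le fe^{N\beta^2}.$$
Since $\ln(64/49)\le\frac12\ln2\le\frac12\ln(1/f)$, we obtain $N\beta^2\ge\frac12\ln(1/f)$. Substituting $\beta=48bw^2\iota/f$ finishes the proof. ∎

## 4 Twisted tensor powers

### 4.1 Stability controls influence

**Lemma 4.1.** *Let $T\subseteq\operatorname{Hom}(U,V)$ be stable. There is a constant $C$ with the following property. Let $H$ be a nonzero finite-dimensional space over any extension of $\mathbb F$, and let $K\subseteq U\otimes H$ and $K'\subseteq V\otimes H$ satisfy $(T\otimes I)K\subseteq K'$. Then $\gamma=\delta(K')-\delta(K)$ is nonnegative, and the first factor has influence at most $C\gamma$ on both $K$ and $K'$.*

*Proof.* The tensor $T\otimes\operatorname{Hom}(\mathbb F^m,\mathbb F^n)$ is square and semistable. By Fact 2.1, some $\tilde T=T\otimes\operatorname{Hom}(\mathbb F^q,\mathbb F^p)$ contains an invertible map $G$.

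We claim that $G^{-1}\tilde T$ generates the algebra $\operatorname{End}(U\otimes\mathbb F^q)$. Let $X\neq0$ be an invariant subspace, and let $X_0\subseteq U$ be minimal with $X\subseteq X_0\otimes\mathbb F^q$. Then $TX_0\otimes\mathbb F^p=\tilde TX\subseteq GX$, so
$$\delta(TX_0)\le\delta(X)\le\delta(X_0).$$
Stability forces $TX_0=V$, and hence $\delta(X)=1$. Burnside's theorem proves the claim.

Put $\tilde K=K\otimes\mathbb F^q$ and $\tilde K'=K'\otimes\mathbb F^p$. The inclusion $G\tilde K\subseteq\tilde K'$ gives $\gamma\ge0$. For $g\in\operatorname{End}(U\otimes\mathbb F^q)$, define
$$\operatorname{def}(g)=\delta(\tilde K+g\tilde K)-\delta(\tilde K).$$
Both $\operatorname{def}(g+g')$ and $\operatorname{def}(gg')$ are at most $\operatorname{def}(g)+\operatorname{def}(g')$. For $g\in G^{-1}\tilde T$ we have $\tilde K+g\tilde K\subseteq G^{-1}\tilde K'$, so $\operatorname{def}(g)\le\gamma$.

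For each matrix unit $E_{ab}$ of $\operatorname{End}(U)$, the map $E_{ab}\otimes I$ is a fixed sum of products of such $g$. It therefore has defect $O(\gamma)$, with a constant depending only on $T$. Thus the cylinder $\sum_{a,b}E_{ab}K$, which contains $K$, is within $O(\gamma)$ of $K$.

For $K'$, use the generators $\tilde TG^{-1}$ of $\operatorname{End}(V\otimes\mathbb F^p)$. They map $G\tilde K$ into $\tilde K'$, so their defects on $\tilde K'$ are at most $\gamma$. The same argument applies. ∎

### 4.2 Expansion

Fix stable tensors $T_u\subseteq\operatorname{Hom}(U_u,V_u)$ for $u\in[r]$, and fix $\alpha>0$. Consider a partition $[N]=I_1\sqcup\dots\sqcup I_r$ with all $|I_u|\ge\alpha N$. Let
$$P\subseteq\operatorname{Hom}(\mathbf U,\mathbf V)$$
be the tensor product with $T_u$ in the positions $I_u$. We call $P$ a *typical product*.

Let $\Gamma=\prod_u\operatorname{Sym}(I_u)$, and let $\mathbb K/\mathbb L$ be a Galois extension with group $\Gamma$, where $\mathbb L\supseteq\mathbb F$. One example is $\mathbb K=\mathbb F(t_1,\dots,t_N)$ with $\mathbb L=\mathbb K^\Gamma$. The group $\Gamma$ acts on the scalar extensions $\mathbf U_{\mathbb K}$, $\mathbf V_{\mathbb K}$, $P_{\mathbb K}$ by permuting the factors and acting on the scalars simultaneously. The fixed points form an $\mathbb L$-tensor
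$$P^\circ\subseteq\operatorname{Hom}(\mathbf U^\circ,\mathbf V^\circ),$$
which we call the *twist* of $P$.

By Galois descent, extending scalars to $\mathbb K$ recovers $P_{\mathbb K}$, and $\mathbb L$-subspaces correspond to $\Gamma$-invariant $\mathbb K$-subspaces. In particular, $S\otimes P^\circ$ and $S\otimes P$ have the same ranks.

**Theorem 4.2.** *Fix also $z\ge1$. There is $c>0$ such that the following holds with $\eta=e^{-cN}$ for all large $N$, uniformly in the partition and in $\mathbb K/\mathbb L$.*

*Let $Z$ be an $\mathbb L$-space of dimension at most $z$, and let $K\subseteq Z\otimes\mathbf U^\circ$ have dimension greater than $\eta\dim\mathbf U$. Then there are a nonzero $v\in Z$ and a subspace $E\subseteq\mathbf V^\circ$ with*
$$\delta(E)\ge1-\eta,\qquad v\otimes E\subseteq(I\otimes P^\circ)K.$$

*Proof.* Extend scalars to $\mathbb K$. For $D\subseteq[N]$, let $H^D$ be the tensor product with the target spaces in the positions $D$ and the source spaces elsewhere. Let $K^D\subseteq Z\otimes H^D$ be obtained from $K$ by applying the tensors in the positions $D$. This family has two properties.

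- (a) For $i\notin D$, the tensor in position $i$ maps $K^D$ into $K^{D\cup\{i\}}$.
- (b) For $\pi\in\Gamma$, we have $\pi K^D=K^{\pi D}$.

Take layers in $Z$ with respect to an $\mathbb L$-basis. For each $t$, the $t$-th layers $K_t^D\subseteq H^D$ form another family satisfying (a) and (b).

Put $M=\min_u|I_u|$. For $0\le j\le M$, let $D_j$ consist of the first $j$ positions of every $I_u$. Let $f(j)=\delta(K^{D_j})$ and $f_t(j)=\delta(K_t^{D_j})$. Then $f$ is the average of the $f_t$, and all these functions are nondecreasing by Lemma 4.1.

*Step 1: growth bounds influence.* Let $0<j<M$. If $i\notin D_j$, then $D_j\cup\{i\}$ is $\Gamma$-conjugate to a subset of $D_{j+1}$. If $i\in D_j$, then $D_j\setminus\{i\}$ is conjugate to a superset of $D_{j-1}$. In both cases Lemma 4.1 gives
$$\operatorname{Inf}_i(K^{D_j})\le C\,(f(j+1)-f(j-1)). \tag{4}$$
The same holds for each layer. Moreover, $K_t^{D_j}$ is symmetric for the $2r$ blocks $I_u\cap D_j$ and $I_u\setminus D_j$. So Theorem 3.2 gives a constant $c_0>0$ with
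$$f_t(j+1)-f_t(j-1)\ge c_0\,g\sqrt{\ln(1/g)/N}\quad\text{whenever }g=\min(f_t(j),1-f_t(j))>0. \tag{5}$$

*Step 2: at some time the growth is exponentially small.* For $k\ge1$, the indices $j$ with $f_t(j)\in(2^{-k-1},2^{-k}]$ form an interval. Sum (5) over its interior. The left sides total at most $2^{-k}$, so the interval has at most $2+O(\sqrt{N/k})$ elements. The same bound holds with $1-f_t$ in place of $f_t$.

Let $0<\varepsilon<1$ and $N\ge1/\varepsilon$. Summing over $k\le\lceil\varepsilon N\rceil$ shows that only $O(\sqrt\varepsilon N)$ indices satisfy
$$2^{-\varepsilon N}<f_t(j)<1-2^{-\varepsilon N}.$$
The implied constant is independent of $\varepsilon$. By monotonicity, the number of $j$ with $f_t(j+1)-f_t(j-1)>2^{-\varepsilon N}$ exceeds this count by at most two.

There are at most $z$ layers, and $M\ge\alpha N$. Hence, for a small fixed $\varepsilon$ and all large $N$, some $0<j<M$ satisfies $f(j+1)-f(j-1)\le2^{-\varepsilon N}$.

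*Step 3: at that time the subspace is almost a product.* By (4) and Lemma 3.1, some $Z^*\subseteq Z_{\mathbb K}$ satisfies
$$\operatorname{dist}(K^{D_j},Z^*\otimes H^{D_j})\le\kappa:=4CN2^{-\varepsilon N}.$$
Take $0<c<\varepsilon\ln2$, so that $z^2\kappa\le\eta$ for large $N$. Since $f(j)\ge f(0)>\eta/z\ge\kappa$, we have $Z^*\ne0$.

Choose a nonzero $v_0\in Z^*$. The space $\{y:v_0\otimes y\in K^{D_j}\}$ has density at least $1-z\kappa$. Applying the tensors in the remaining positions does not decrease density. So $v_0\otimes E_0\subseteq K^{[N]}$ for some $E_0$ of density at least $1-z\kappa$.

It remains to descend to $\mathbb L$. The span of the orbit $\Gamma v_0$ contains a nonzero $\mathbb L$-rational vector $v$, which is a combination of at most $z$ vectors $\pi v_0$. The space $\{y:v\otimes y\in K^{[N]}\}$ is $\Gamma$-invariant and contains the intersection of the corresponding spaces $\pi E_0$. Its density is therefore at least $1-z^2\kappa\ge1-\eta$. Its fixed points form the required $E$. ∎

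## 5 Triangular tensors

Let $T$ be triangular. Multiplying by the inverse of one of its elements, we may assume that $T\subseteq\operatorname{End}(U)$ is upper triangular and contains $I$. For any space $T$ of $n\times n$ matrices containing $I$, put
$$\nu_N(T)=\operatorname{CR}(S\otimes T^{\otimes N})/n^N.$$
This is nondecreasing in $N$. By Lemma 2.3, $\operatorname{gap}(S\otimes T^{\otimes N})=1-\nu_N(T)/\operatorname{NCR}(S)$. Fix a basis $B_1,\dots,B_k$ of $S$.

### 5.1 Obstructions

**Proposition 5.1.** *If $T$ is commutative, then $\nu_N(T)=\operatorname{CR}(S)$. If $T$ is triangular, and $S$ has dimensions $(z,z)$ with $\operatorname{CR}(S)<z$, then $\nu_N(T)\le z-\Omega(N^{-1/2})$.*

*Proof.* Let $q=\operatorname{CR}(S)$, and arrange that the leading $q\times q$ minor of $\sum_lx_lB_l$ is nonzero. View a generic $A=\sum_lB_l\otimes C_l$, with $C_l\in T^{\otimes N}$, as a matrix over the algebra $R$ generated by $T^{\otimes N}$. Its leading $q\times q$ block is invertible, since this already happens for suitable scalar $C_l$. Thus
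$$\operatorname{rank}A=qn^N+\operatorname{rank}\Sigma,$$
where the Schur complement $\Sigma$ has entries in $R$.

All $(q+1)$-minors of $\sum_lx_lB_l$ vanish identically. Hence $\Sigma$ maps to zero in every commutative quotient of $R$. This proves the first assertion.

For the second, let $W_j$ be spanned by the basis vectors $e_x$ of $U^{\otimes N}$ with $\sum_ix_i\le j$. The algebra $R$ preserves these spaces and acts diagonally on $\bigoplus_jW_j/W_{j-1}$. So every entry of $\Sigma$ maps $W_j$ into $W_{j-1}$. Since $\Sigma$ is square,
$$\dim\ker\Sigma\ge(z-q)\dim(W_j/W_{j-1}).$$
By Chebyshev's inequality, the right side is $\Omega(n^N/\sqrt N)$ for some $j$. ∎

### 5.2 Simulating nilpotent matrices

**Lemma 5.2.** *Suppose that $T$ contains $I$ and two noncommuting matrices. Let $Q$ be spanned by $I$ and strictly upper triangular $\ell\times\ell$ matrices $Q_1,\dots,Q_s$. Then there are $d\ge1$ and $\beta\in(0,1]$ such that, for all $N$,*
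$$\nu_{dN}(T)\ge\mathbb E\,\nu_J(Q),\qquad J\sim\operatorname{Bin}(N,\beta).$$

*Proof.* We first find $X,Y\in T$ such that $XY$ and $YX$ are linearly independent. Start with a noncommuting pair, and add scalars to make both invertible. If $XY=qYX$, then $q\ne1$. In that case $(X+I)Y$ and $Y(X+I)$ span the plane $\operatorname{span}(Y,YX)$, so we replace $X$ by $X+I$.

Next, no nonzero noncommutative polynomial vanishes on all the spaces $T^{\otimes d}$. These are linear spaces, so by multilinearization it suffices to treat a multilinear polynomial, say in $a$ variables. Use one tensor factor for each pair $i<i'$ in $[a]$. In that factor, let $D_i$ be $X$, let $D_{i'}$ be $Y$, and let the other $D$'s be $I$. A product $D_{\pi(1)}\cdots D_{\pi(a)}$ records the order of every pair as $XY$ or $YX$. Hence these $a!$ products are linearly independent.

Let $w_1,\dots,w_e$ be the words of length less than $\ell$ in $s$ letters, and let $y$ be a new letter. The Capelli-type polynomial
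$$\sum_\pi\operatorname{sgn}(\pi)\,w_{\pi(1)}\,y\,w_{\pi(2)}\,y\cdots w_{\pi(e)}\,y$$
is nonzero, and it vanishes whenever the values of the $w_i$ are linearly dependent. So there are $C_1,\dots,C_s\in T^{\otimes d}$, for some $d$, such that the matrices $w_i(C)$ are independent.

Tensoring with $I$ replaces this tuple by a direct sum of copies of itself. After increasing $d$, we thus obtain vectors $v_1,\dots,v_\ell\in U^{\otimes d}$ for which all the vectors $w_i(C)v_h$ are independent.

For $j<\ell$, let $W_j$ be the span of those vectors with $|w_i|\le j$. Put $W_{-1}=0$ and $W_\ell=U^{\otimes d}$. Split this flag, and let $G_t$ act as $t^j$ on the $j$-th summand. Since $C_lW_j\subseteq W_{j+1}$ for $j<\ell$, the matrix $tG_t^{-1}C_lG_t$ is polynomial in $t$. Let $C'_l$ be its value at $t=0$, and let $T'=\operatorname{span}(I,C'_1,\dots,C'_s)$. Semicontinuity of rank gives $\nu_{dN}(T)\ge\nu_N(T')$.

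Modulo the last summand, the $C'_l$ act as on the free module generated by the $v_h$, truncated at length $\ell$. Every product of $\ell$ of the $Q_l$ is zero. So $v_h\mapsto e_h$ extends to a surjection onto $\mathbb F^\ell$ that intertwines $C'_l$ with $Q_l$.

Thus $T'$ has a filtration in which one factor is $Q$ and the other, if present, contains $I$. Lemma 2.2 gives the claim with $\beta=\ell/n^d$. ∎

**Proposition 5.3.** *If $T$ contains $I$ and two noncommuting matrices, then $\nu_N(T)\to\operatorname{NCR}(S)$.*

*Proof.* By Fact 2.1, there are $p\times p$ matrices $X_l$ such that $\sum_lB_l\otimes X_l$ has rank $p\operatorname{NCR}(S)$. Let $Q_l=J_h\otimes X_l$, where $J_h$ is a nilpotent Jordan block of size $h$. Then $\nu_1(Q)\ge(1-1/h)\operatorname{NCR}(S)$. Lemma 5.2 gives $\lim_N\nu_N(T)\ge\nu_1(Q)$. Now let $h\to\infty$. ∎

### 5.3 The rate in characteristic zero

The next proof rounds a normalized rank to an integer using an Ore domain. This device is familiar from rank approximation theorems such as [Har79].

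**Proposition 5.4.** *If moreover $\operatorname{char}\mathbb F=0$, then $\nu_N(T)\ge\operatorname{NCR}(S)-O(N^{-1/2})$.*

*Proof.* By Lemma 5.2 and monotonicity, it suffices to treat $Q=\operatorname{span}(I,E_{12},E_{23})\subseteq\operatorname{Mat}_3$. By Proposition 5.3, some $A\in S\otimes Q^{\otimes d}$ has rank greater than $(\operatorname{NCR}(S)-1)3^d$.

Let $R$ be the enveloping algebra of the direct sum of $d$ Heisenberg Lie algebras, with bases $x_i,y_i,z_i=[x_i,y_i]$. Replace $E_{12},E_{23}$ in position $i$ by $x_i,y_i$. This lifts $A$ to a matrix $\hat A$ over $R$.

Let $M_N=((\mathbb F^3)^{\otimes N})^{\otimes d}$. Here $x_i$ acts as the sum of $E_{12}$ over the $N$ factors of the $i$-th group, and $y_i,z_i$ act likewise through $E_{23},E_{13}$. Write $\operatorname{rk}_N$ for rank on $M_N$ divided by $\dim M_N$.

The matrix $\hat A$ acts as an element of $S\otimes Q^{\otimes dN}$. Filtering all but one factor of each group by the standard flag gives a filtration of $M_N$ by copies of $M_1$. Hence
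$$\nu_{dN}(Q)\ge\operatorname{rk}_N(\hat A)\ge\operatorname{rk}_1(\hat A)>\operatorname{NCR}(S)-1. \tag{6}$$

*Every fixed nonzero $g\in R$ has $\operatorname{rk}_N(g)\ge1-O(N^{-1/2})$.* On $M_N$ we have the finite expansion
$$e^{tx_i}ge^{-tx_i}=\sum_jt^j\operatorname{ad}(x_i)^j(g)/j!.$$
By semicontinuity, replacing $g$ with the last coefficient that is nonzero in $R$ does not increase $\operatorname{rk}_N$. In the Poincaré–Birkhoff–Witt basis, $\operatorname{ad}(x_i)=z_i\,\partial/\partial y_i$, so this replacement eliminates $y_i$. Using $y_i$ eliminates $x_i$ in the same way.

We arrive at a nonzero polynomial in the $z_i$. Conjugation by diagonal matrices rescales the $z_i$ independently, so a further limit leaves one monomial.

Finally, $z_i$ acts on $(\mathbb F^3)^{\otimes N}$ as the raising operator of $\mathfrak{sl}_2=\operatorname{span}(E_{13},E_{31},E_{11}-E_{33})$. Its kernel has dimension equal to the total multiplicity of the weights $0$ and $1$, which is $O(3^N/\sqrt N)$. Coranks are subadditive under products, so the claim follows.

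The algebra $R$ is a Noetherian domain, so it satisfies the Ore condition on both sides. Gaussian elimination therefore diagonalizes $\hat A$ using invertible elementary operations and finitely many multiplications of a row or column by a nonzero element. By the claim, each step changes $\operatorname{rk}_N$ by $O(N^{-1/2})$.

Hence $\operatorname{rk}_N(\hat A)=e+O(N^{-1/2})$, where $e$ is the number of nonzero diagonal entries. Since $e$ is an integer independent of $N$, (6) forces $e\ge\operatorname{NCR}(S)$. ∎

## 6 Main theorem

### 6.1 From expansion to rank

**Theorem 6.1.** *Fix $S\subseteq\operatorname{Hom}(Z,Z')$, a number $\alpha>0$, and stable tensors $T_1,\dots,T_r$, not all of dimensions $(1,1)$. Then $\operatorname{gap}(S\otimes P)=O(e^{-cN})$, uniformly over typical products $P$.*

*Proof.* Let $(\mathbf n,\mathbf m)$ be the dimensions of $P$. Transposing all the tensors if necessary, assume $\mathbf n\le\mathbf m$. Some $T_u$ has a dimension at least $2$, so $\mathbf m\ge2^{\alpha N}$.

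Form the twist of $P$ for $\mathbb K_0=\mathbb F(t_1,\dots,t_N)$ and $\mathbb L_0=\mathbb K_0^\Gamma$. Let $A_1,\dots,A_k$ be an $\mathbb L_0$-basis of $S\otimes P^\circ$. Extend scalars to $\mathbb L=\mathbb L_0(\xi_1,\dots,\xi_k)$, and put
$$A=\sum_l\xi_lA_l.$$
Then $\operatorname{rank}A=\operatorname{CR}(S\otimes P)$. The extended tensor $P^\circ$ is the twist for $\mathbb K_0(\xi)/\mathbb L$, so Theorem 4.2 applies to it. From now on, all spaces are over $\mathbb L$.

Take $\eta$ from that theorem with $z=\dim Z$, and put
$$s=(\dim Z')^2,\qquad\varepsilon=\eta+s(\eta+1/\mathbf m).$$
Note that $\varepsilon$ is exponentially small. Choose $Y\subseteq Z'$ of largest dimension such that $J=\operatorname{im}A+Y\otimes\mathbf V^\circ$ satisfies
$$\dim J\le\operatorname{rank}A+\varepsilon\,\mathbf m\dim Y. \tag{7}$$
Such a $Y$ exists because $Y=0$ qualifies. Define
$$X=\{v\in Z:Sv\subseteq Y\},\qquad K=A^{-1}(Y\otimes\mathbf V^\circ)\supseteq X\otimes\mathbf U^\circ.$$

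*Step 1: the maps $B\in S\otimes P^\circ$ with $BK\subseteq J$ form a subspace of codimension at most $s$.* Let $\Pi\in\operatorname{End}(Z')$ have kernel $Y$. For $\lambda\in\mathbb L^k$, let the derivation $\partial_\lambda=\sum_l\lambda_l\,\partial/\partial\xi_l$ act entrywise, in bases defined over $\mathbb L_0$. The equation $\partial_\lambda\Pi=0$ imposes at most $s$ linear conditions on $\lambda$.

For such $\lambda$ and any $y\in K$, differentiating $(\Pi\otimes I)Ay=0$ gives
$$(\Pi\otimes I)\Big(\sum_l\lambda_lA_ly+A\,\partial_\lambda y\Big)=0.$$
Thus $\sum_l\lambda_lA_ly\in J$, as required.

*Step 2: $\dim K\le(\dim X+\eta)\mathbf n$.* Suppose otherwise, and let $X'$ be a complement of $X$ in $Z$. Then $K\cap(X'\otimes\mathbf U^\circ)$ contains a subspace $K'$ of dimension $\lfloor\eta\mathbf n\rfloor+1$. Theorem 4.2 gives a nonzero $v\in X'$ and a space $E$ of density at least $1-\eta$ with $v\otimes E\subseteq(I\otimes P^\circ)K'$.

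Since $v\notin X$, some $B\in S$ has $Bv\notin Y$. We have $Bv\otimes E\subseteq(S\otimes P^\circ)K'$. By Step 1, the latter space has dimension at most $s\dim K'$ modulo $J$. Hence
$$\dim(J+Bv\otimes\mathbf V^\circ)\le\dim J+s(\eta\mathbf n+1)+\eta\mathbf m\le\dim J+\varepsilon\mathbf m.$$
So $Y+\mathbb L\,Bv$ also satisfies (7), contradicting the choice of $Y$.

*Step 3: conclusion.* We have $\dim J=\mathbf m\dim Y+\operatorname{codim}K$. Since $\operatorname{codim}X$ is a nonnegative integer, Step 2 gives $\operatorname{codim}K\ge(1-\eta)\,\mathbf n\operatorname{codim}X$. Together with (7), this yields
$$\operatorname{rank}A\ge(1-\varepsilon)(\mathbf m\dim Y+\mathbf n\operatorname{codim}X)\ge(1-\varepsilon)\operatorname{NCR}(S\otimes P).$$
The last inequality holds because $(X\otimes\mathbf U^\circ,Y\otimes\mathbf V^\circ)$ is a subrepresentation of $S\otimes P^\circ$. ∎

*Proof of Theorem 1.3.* Parts 1 and 2 follow from Propositions 5.1, 5.3 and 5.4.

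For part 3, let $T_1,\dots,T_r$ be the stable factors of $T$. If all had dimensions $(1,1)$, then $T$ would be upper triangular with no identically zero diagonal entry, and hence triangular. So Theorem 6.1 applies to them.

Give each word $\bar u$ the weight $\operatorname{NCR}(S\otimes T_{\bar u})$. By Lemma 2.3, these weights sum to $\operatorname{NCR}(S\otimes T^{\otimes N})$ and satisfy the hypothesis of Lemma 2.4 with $w=\max(n,m)$. Thus typical products carry all but an exponentially small fraction of the weight. Apply Theorem 6.1 to each of them, and add the results using Lemma 2.2. ∎

*Proof of Theorem 1.1.* If $T$ is triangular, all its powers contain invertible maps and have gap zero. Otherwise apply Theorem 1.3(3) with $S=\operatorname{Mat}_1$. ∎

### 6.2 Asymptotics of commutative rank

*Proof of Corollary 1.2.* The first formula follows from Theorem 1.1 and Lemma 2.3.

For the second, sample $u_1,\dots,u_N$ independently from the stated distribution, and put $L_N=\sum_i\ln(n_{u_i}/m_{u_i})$. Since $\rho$ is an interior minimizer in (1), we have $\mathbb EL_N=0$. Moreover,
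$$\sum_{\bar u}\min(n_{\bar u},m_{\bar u})=\operatorname{ACR}(T)^N\,\mathbb E\,g(L_N),\qquad g(x)=\min(e^{(1-\rho)x},e^{-\rho x}).$$
The non-lattice local limit theorem [Sto65] states that, for each bounded interval $I$ and uniformly in $x$,
$$\sigma\sqrt{2\pi N}\,\Pr[L_N\in x+I]=|I|\,e^{-x^2/(2\sigma^2N)}+o(1).$$
The function $g$ is continuous and decays exponentially. Hence $\sigma\sqrt{2\pi N}\,\mathbb E\,g(L_N)$ tends to $\int g=1/(\rho(1-\rho))$. ∎

### 6.3 Compressing powers of semistable tensors

*Proof of Theorem 1.4.* Put $R(p)=\operatorname{CR}(\operatorname{Hom}(\mathbb F^p,\mathbb F)\otimes T^{\otimes N})$ and $\lambda_p=R(p)-R(p-1)$. Thus $R(p)$ is the dimension of the sum of the images of $p$ generic maps in $T^{\otimes N}$.

We use basis shifting, in the form of [ALP26, Theorem 6.1 and the proof of Theorem 6.2], which refines results of Strassen and of Wigderson and Zuiddam. Over an infinite field, it shows that $n^N\ge\lambda_1\ge\lambda_2\ge\cdots$, and that $T^{\otimes N}$ restricts to $\langle1,\lambda_p,p\rangle$ whenever $\lambda_p>0$. The numbers $R(p)$ do not change under field extension, so we estimate them over the algebraic closure.

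Take $p=\lfloor(m/n)^N\rfloor$. All stable factors of $T$ have slope $n/m$, so a typical product $P$ of them has $p\mathbf n\le\mathbf m$. Let $A$ be the generic element of $\operatorname{Hom}(\mathbb F^p,\mathbb F)\otimes P^\circ$, constructed as in the proof of Theorem 6.1.

Let $X\subseteq\mathbf U^\circ$ be the span of the $p$ coordinate projections of $\ker A$, so that $\ker A\subseteq X^p$. Differentiating $Ay=0$ in all directions gives $P^\circ X\subseteq\operatorname{im}A$. Take $\eta$ from Theorem 4.2 with $z=1$. Either $\delta(X)\le\eta$, or $\operatorname{rank}A\ge(1-\eta)\mathbf m$. In both cases $\operatorname{rank}A\ge(1-\eta)p\mathbf n$.

Lemma 2.2, and Lemma 2.4 with the weights $n_{\bar u}$, now give $R(p)\ge(1-\varepsilon)pn^N$ for an exponentially small $\varepsilon>0$. Set $b=p-\lfloor\sqrt\varepsilon\,p\rfloor$ and $a=\lambda_b$. Then
$$\sqrt\varepsilon\,p\,(n^N-a)\le\sum_{l=b}^p(n^N-\lambda_l)\le\varepsilon pn^N.$$
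So $a\ge(1-\sqrt\varepsilon)n^N$ and $b\ge(1-\sqrt\varepsilon)p$. Finally, the rounding in $p$ is exact if $n=m$, and has relative error at most $(n/m)^N$ otherwise. ∎

### 6.4 Koszul flattenings

*Proof of Corollary 1.5.* Let $S_p$ be the space of maps $v\wedge\cdot:\Lambda^p\mathbb F^{2p+1}\to\Lambda^{p+1}\mathbb F^{2p+1}$, as in [DM18]. Every nonzero element has rank $\binom{2p}p$.

The space $S_p$ is semistable in every characteristic. Indeed, its HN filtration is unique and hence invariant under $\operatorname{GL}_{2p+1}$. Both exterior powers are irreducible, so a destabilizing step would have to be $(\Lambda^p,0)$, which is not a subrepresentation. Therefore $\operatorname{NCR}(S_p)=\binom{2p+1}p$.

If $T^{\otimes N}$ has border rank $R_N$, then subadditivity and semicontinuity of matrix rank give $\operatorname{CR}(S_p\otimes T^{\otimes N})\le R_N\binom{2p}p$. By Theorem 1.3, the left side is $(1-o(1))\binom{2p+1}pn^N$. Thus
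$$\liminf_N\frac{R_N}{n^N}\ge\frac{2p+1}{p+1}\quad\text{for every }p.\qquad∎$$

**Remark 6.2.** Let $T$ be the direct sum of $S_1$ and the space of diagonal $k\times k$ matrices. It is semistable, so $\operatorname{NCR}(T^{\otimes N})=(k+3)^N$. Its $N$-th power has $Nk^{N-1}$ direct summands equal to the singular space $S_1$. Hence
$$\operatorname{gap}(T^{\otimes N})\ge\frac Nk\Big(\frac k{k+3}\Big)^N.$$
So the error in Theorem 1.1 cannot be removed, and its exponent must depend on $T$.
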